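# A Short Proof of Invertibility and Forecast Optimality for Observation-Driven Neural Network Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kooiker, van Brummelen and Schaumburg (2026) prove that neural network filters with fixed hidden layers are invertible, and that combining their forecasts by recursive least squares yields consistent weights and an asymptotically optimal forecast. We give a shorter and more elementary proof of these results at full strength. One series provides both the stationary solution of the filter and its second moment. One averaging lemma disposes of both the start-up error in the forecasts and the estimation error in the weights. The proof requires no theorem on stochastic recurrence equations and no decomposition of the forecast loss. It also shows that consistency needs no rate of convergence for the candidate forecasts, and that under the original exponential rate, forecast optimality needs no rank condition.

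**Keywords:** observation-driven filters, invertibility, recursive least squares, forecast combination, ergodic theorem.

**JEL Classification:** C22, C45, C53.

## 1 Introduction

Forecasts produced by a recursive filter depend on its starting value, so they are generally not stationary even when the data are. The usual response is to establish invertibility with the theorem of Bougerol (1993), and then to use the exponential decay of the start-up error to remove it from each sample average in turn (Straumann and Mikosch, 2006; Blasques et al., 2022). Kooiker, van Brummelen and Schaumburg (2026), henceforth KBS, take this route for an ensemble of neural networks whose output layers are updated online and whose forecasts are combined by recursive least squares (RLS). Their main result has two parts. Each network filter is invertible (their Proposition 3.1 and Corollary 3.1). The RLS weights are consistent, and the ensemble attains the loss of the best linear combination (their Proposition 3.2 and Corollary 3.2).

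This paper gives a simpler proof of both parts. The central idea is to treat errors as coefficients. We collect the target, the stationary limit forecasts and *the constant one* in a single vector. The actual forecasts and the error of the ensemble are then linear forms in this stationary vector. The start-up error enters as the coefficient on the constant, and the estimated weights enter as the coefficients on the limit forecasts. In an ergodic average, a convergent coefficient may be replaced by its limit. Consistency and optimality are two applications of this rule.

The ingredients are classical. Constructing a stationary solution by starting a recursion ever earlier is the method of Brandt (1986), Elton (1990), Bougerol (1993) and Diaconis and Freedman (1999). Our series is a special case of the one in Györfi et al. (2024, proof of Theorem 1). Our contraction step uses the same two subspaces as the eigenvalue calculation of KBS, and Donker van Heel et al. (2026) give pathwise contraction results for general gradient filters under Hessian bounds. The equivalence of recursive and batch least squares goes back at least to Plackett (1950). The averaging lemma is a Toeplitz-type argument and an elementary relative of the ergodic theorem of Maker (1940) and Breiman (1957), a standard tool in sequential prediction (Morvai and Weiss, 2011). Our contribution is an arrangement of these ideas that makes most of the existing proof unnecessary.

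Section 2 defines the two recursions. Section 3 states the results, Section 4 compares the proof with earlier ones, and Section 5 concludes. Appendices A and B contain the complete proof of the main result. Appendix C proves an extension.

## 2 Model

We fix a horizon $h\ge1$ and omit it from subscripts. The target is $\pi_t$, the standardized predictors are $x_t$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Neural network filters

The fixed hidden layers define a map $\tau$, which is continuous because the activation function is assumed continuous. Put $a_t=(\tau(x_t)^\top,1)^\top$. From an arbitrary $\theta_0$, the output-layer parameters follow

$$
\theta_t=\Phi_t(\theta_{t-1}),\qquad \Phi_t(\theta)=\gamma\theta+\alpha\,\psi(\pi_t-\theta^\top a_{t-h})\,a_{t-h}, \tag{1}
$$

where $\psi$ is the derivative of the loss. The network predicts $\pi_{t+h}$ by $\theta_t^\top a_t$.

### 2.2 Combination weights

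Let $f_t\in\mathbb R^K$ contain $K$ candidate forecasts of $y_t:=\pi_{t+h}$. We index RLS by the number $n$ of pairs it has processed. From any $w_0$ and any positive definite $P_0$, it computes

$$
\kappa_n=\frac{P_{n-1}f_n}{1+f_n^\top P_{n-1}f_n},\qquad
w_n=w_{n-1}+\kappa_n(y_n-f_n^\top w_{n-1}),\qquad
P_n=(I-\kappa_nf_n^\top)P_{n-1}. \tag{2}
$$

Since $y_n$ is observed at time $n+h$, the weights available at time $t$ are $\hat w_t=w_{\max\{t-h,0\}}$, and the ensemble forecast is $f_t^\top\hat w_t$. This is the recursion (9)–(11) of KBS with their normalization $\sigma_h^2=1$.

## 3 Theoretical Properties

Propositions 3.1 and 3.2 and Corollaries 3.1 and 3.2 are the results of KBS, under their original numbers. Besides elementary inequalities and the first Borel–Cantelli lemma, we use two facts about a stationary and ergodic sequence $\{U_t\}$.

- If $U_t$ is real and integrable, then $T^{-1}\sum_{t=1}^TU_t\to\mathbb E U_1$ almost surely (a.s.). This is the ergodic theorem of Birkhoff (1931).
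- A fixed measurable function of the shifted path, $G((U_{t+j})_j)$, is again stationary and ergodic. Indeed, the induced map on paths commutes with the shift, so it preserves stationarity and pulls invariant events back to invariant events.

### 3.1 Invertibility of the filter

**Assumption 3.1:**

*(i) The sequence $\{(\pi_t,x_t)\}_{t\in\mathbb Z}$ is stationary and ergodic with $\mathbb E\log^+|\pi_0|<\infty$.*

*(ii) For a finite constant $V$, we have $\|a_t\|\le V$ a.s.*

*(iii) All difference quotients of $\psi$ lie in $[0,1]$.*

*(iv) The constants satisfy $0<\gamma<1$, $\alpha>0$ and $\alpha V^2<1+\gamma$.*

By (iv), the number $\varphi:=\max\{\gamma,\alpha V^2-\gamma\}$ lies in $(0,1)$.

**Proposition 3.1:** *Under Assumption 3.1, Equation (1) has an a.s. unique stationary solution $\{\bar\theta_t\}_{t\in\mathbb Z}$. It is ergodic, and $\bar\theta_t$ is a measurable function of $\{(\pi_s,x_{s-h})\}_{s\le t}$. The forecasts $\bar\theta_t^\top a_t$ are stationary and ergodic. Almost surely, for every $\theta_0$ and $t\ge0$,*

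$$
\|\theta_t-\bar\theta_t\|\le\varphi^t\|\theta_0-\bar\theta_0\|,\qquad
|\theta_t^\top a_t-\bar\theta_t^\top a_t|\le V\varphi^t\|\theta_0-\bar\theta_0\|. \tag{3}
$$

We say that $d_t\to0$ exponentially fast almost surely (e.a.s.) if $\lambda^t\|d_t\|\to0$ a.s. for some $\lambda>1$.

**Corollary 3.1:** *Suppose that $K$ filters of the form (1) run on the same data and each satisfies Assumption 3.1. Stack their forecasts in $f_t$ and their stationary forecasts in $g_t$. Then $f_t-g_t\to0$ e.a.s., and $\{(y_t,g_t)\}$ is stationary and ergodic. If $\mathbb E\pi_0^2<\infty$, then $\mathbb E\|g_t\|^2<\infty$.*

Appendix A proves both statements.

### 3.2 Consistency and optimality of the combination weights

The analysis of the weights rests on the following lemma.

**Lemma 3.1:** *Let $\{X_t\}$ be a stationary and ergodic sequence of square-integrable vectors. Let the random vectors $u_t$ and $v_t$ converge a.s. to constant vectors $u$ and $v$. Then*

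$$
\frac1T\sum_{t=1}^T(u_t^\top X_t)(v_t^\top X_t)\to\mathbb E\big[(u^\top X_1)(v^\top X_1)\big]\quad\text{a.s.}
$$

The coefficients need no moments and may depend on the data in any way. This lets us use estimated weights as coefficients, and it makes the delay $h$ irrelevant. From here on the candidates need not be neural networks.

**Assumption 3.2:** *The forecasts can be written as $f_t=g_t+d_t$, where*

*(i) $\{(y_t,g_t)\}$ is stationary, ergodic and square-integrable,*

*(ii) $d_t\to0$ a.s.,*

*(iii) $M:=\mathbb E[g_1g_1^\top]$ is positive definite.*

KBS require e.a.s. convergence in (ii), so our assumption is weaker than theirs. By Corollary 3.1, the network filters satisfy (i) and (ii) when $\mathbb E\pi_0^2<\infty$. The loss $\mathcal L(w):=\mathbb E(y_1-g_1^\top w)^2$ is a convex quadratic with first-order condition $Mw=\mathbb E[g_1y_1]$. Under (iii), its unique minimizer is $w^*=M^{-1}\mathbb E[g_1y_1]$.

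**Proposition 3.2:** *Under Assumption 3.2, $\hat w_t\to w^*$ a.s.*

**Corollary 3.2:** *Under Assumption 3.2,*

$$
\frac1T\sum_{t=1}^T(y_t-f_t^\top\hat w_t)^2\to\min_{w\in\mathbb R^K}\mathcal L(w)\quad\text{a.s.} \tag{4}
$$

*The limit is at most $\mathbb E(y_1-g_{k,1})^2$ for each candidate $k$.*

Appendix B proves the lemma and these two results. For a fixed feature matrix $Z$ with $Z^\top MZ$ positive definite, applying them to $Z^\top f_t$ also gives consistency and the limiting loss of the restricted weights that KBS call RLS-hyp.

KBS remark, without proof, that the combined forecast can remain optimal when the rank condition fails. The same lemma confirms this under their other assumptions.

**Proposition 3.3:** *If Assumption 3.2 (i) holds and $d_t\to0$ e.a.s., then (4) holds whatever the rank of $M$.*

The proof is in Appendix C, and nothing else depends on it. For $h=1$ and bounded regressors, Zhdanov and Vovk (2009, Corollary 3) give a related pathwise result that also needs no rank condition.

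## 4 Comparison with Earlier Proofs

The proof of KBS is the only earlier proof of the full result that we know of. Table 1 shows what replaces each of its parts.

**Table 1:** Arguments used in the two proofs.

| Task | KBS | This paper |
|---|---|---|
| Contraction | Secant matrix, eigenvalues and spectral norm | Slope of one scalar function |
| Stationary solution | Bougerol's theorem, with three conditions to verify | The series (6) |
| Second moments | A separate unfolding of the recursion | The same series |
| Closed form of RLS | Inversion of a rank-one update | One matrix product |
| Start-up error | Norm bounds and Lemma 2.1 of Straumann and Mikosch (2006) | Lemma 3.1 |
| Forecast optimality | Three-term decomposition, treated in four steps | Lemma 3.1 again |

For invertibility, one could instead substitute the short proof of Györfi et al. (2024) for Bougerol's theorem. That proof covers maps that contract only in the long run, and it therefore invokes Elton's extension of the Furstenberg–Kesten theorem. We keep its telescoping series, omit the Lyapunov exponent, and read the moment bound off the same series. This half of our proof is thus a classical argument reduced to what the filter needs. The larger saving is in the second half, where Lemma 3.1 replaces all the perturbation and cross-term estimates.

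The two probabilistic inputs that remain are already present in the simplest special cases. With $\tau\equiv0$ and $\psi(e)=e$, the last coordinate of (1) is an autoregression with coefficient $\gamma-\alpha$, and (6) is the usual bound on its moving-average expansion. With $K=1$, $f_t\equiv1$, $w_0=0$ and $P_0=1$, we get $w_n=(n+1)^{-1}\sum_{t=1}^ny_t$. Any proof of Proposition 3.2 must therefore use or reprove the ergodic theorem for square-integrable sequences.

## 5 Conclusion

The main result of KBS follows from a scalar slope bound, one series, one matrix identity and one averaging lemma. Writing the errors as coefficients also separates the roles of the assumptions. Given stationary, ergodic and square-integrable limits, forecast optimality holds under either the rank condition or the exponential rate, and does not need both. As in KBS, the invertibility result concerns fixed hidden layers, and the number of candidates is fixed.

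## A Invertibility of the filter

### A.1 Proof of Proposition 3.1

*Step 1: contraction.* Fix $t$ and choose orthonormal coordinates in which $a_{t-h}=(\rho,0,\dots,0)^\top$, so that $|\rho|\le V$. Then $\Phi_t$ acts on each coordinate separately. It sends the first coordinate $z$ to $\gamma z+\alpha\rho\,\psi(\pi_t-\rho z)$ and multiplies the others by $\gamma$. The difference quotients of these scalar maps lie in $[\gamma-\alpha V^2,\gamma]\subseteq[-\varphi,\varphi]$. Hence $\Phi_t$ is $\varphi$-Lipschitz, and any two paths that obey (1) after time $s$ satisfy

$$
\|\theta_t-\theta_t'\|\le\varphi^{t-s}\|\theta_s-\theta_s'\|,\qquad t\ge s. \tag{5}
$$

*Step 2: existence.* Let $\theta^{(s)}$ be the path that starts from zero at time $s$. At that time, $\theta^{(s-1)}$ equals $\Phi_s(0)$, whose norm is at most $\alpha V(|\psi(0)|+|\pi_s|)$. By (5),

$$
\sum_{s\le t}\big\|\theta_t^{(s-1)}-\theta_t^{(s)}\big\|\le R_t:=\alpha V\sum_{j\ge0}\varphi^j\big(|\psi(0)|+|\pi_{t-j}|\big). \tag{6}
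$$

The series $R_t$ is finite a.s. by the Borel–Cantelli lemma, because

$$
\sum_{j\ge1}\mathbb P\big(|\pi_{t-j}|>\varphi^{-j/2}\big)\le\frac{2\,\mathbb E\log^+|\pi_0|}{\log(1/\varphi)}<\infty .
$$

Thus $\bar\theta_t:=\lim_{s\to-\infty}\theta_t^{(s)}$ exists a.s. and satisfies $\|\bar\theta_t\|\le R_t$. It solves (1) because $\Phi_t$ is continuous. If we set it to zero where the limit does not exist, it is the same measurable function of $(\pi_{t-j},x_{t-j-h})_{j\ge0}$ for every $t$. Hence $\bar\theta_t$ and $\bar\theta_t^\top a_t$ are stationary and ergodic.

*Step 3: uniqueness and forgetting.* For any stationary solution $\theta'$, (5) gives $\|\theta_t'-\theta_t^{(s)}\|\le\varphi^{t-s}\|\theta_s'\|$. The law of $\theta'_s$ does not depend on $s$, so this bound tends to zero in probability as $s\to-\infty$. Therefore $\theta_t'=\bar\theta_t$ a.s. The first bound in (3) is (5) with $s=0$, and the second follows from $\|a_t\|\le V$. ∎

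### A.2 Proof of Corollary 3.1

Applying (3) to each of the finitely many candidates gives e.a.s. convergence. The vector $(y_t,g_t)$ is a fixed measurable function of the shifted data, so it is stationary and ergodic. For each candidate, $|\bar\theta_t^\top a_t|\le VR_t$. If $\mathbb E\pi_0^2<\infty$, then $R_t$ is square-integrable by Minkowski's inequality in (6). ∎

## B Consistency and optimality of the combination weights

All limits in Appendices B and C hold almost surely.

### B.1 Proof of Lemma 3.1

The summand is a finite sum of terms $c_tY_t$, where $c_t=u_{i,t}v_{j,t}$ converges to $c=u_iv_j$, and $Y_t=X_{i,t}X_{j,t}$ is stationary, ergodic and integrable. Finitely many initial terms do not affect the limit of an average. So for every $N$, the ergodic theorem for $|Y_t|$ gives

$$
\limsup_{T\to\infty}\Big|\frac1T\sum_{t=1}^T(c_t-c)Y_t\Big|\le\sup_{t\ge N}|c_t-c|\cdot\mathbb E|Y_1| .
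$$

The right side vanishes as $N\to\infty$. Hence the average of $c_tY_t$ has the same limit as that of $cY_t$, which is $c\,\mathbb EY_1$. Summing over $i$ and $j$ proves the lemma. ∎

### B.2 Proof of Proposition 3.2

*Step 1: closed form.* Put

$$
A_n=P_0^{-1}+\sum_{t=1}^nf_tf_t^\top,\qquad b_n=P_0^{-1}w_0+\sum_{t=1}^nf_ty_t .
$$

We claim the block identity $P_n[A_n,\ b_n]=[I,\ w_n]$, which is clear for $n=0$. If it holds for $n-1$, then $P_{n-1}=A_{n-1}^{-1}$ is positive definite. So $\kappa_n$ is well defined, and (2) gives $P_nf_n=P_{n-1}f_n-\kappa_nf_n^\top P_{n-1}f_n=\kappa_n$. Therefore

$$
P_n[A_n,\ b_n]=(I-\kappa_nf_n^\top)[I,\ w_{n-1}]+\kappa_n[f_n^\top,\ y_n]=[I,\ w_n].
$$

In particular, $w_n=A_n^{-1}b_n$.

*Step 2: the limit.* Take $X_t=(1,y_t,g_t^\top)^\top$. Both $y_t$ and $f_{k,t}=d_{k,t}\cdot1+g_{k,t}$ are linear forms in $X_t$ with convergent coefficients. As $d_t\to0$, Lemma 3.1 applied to each entry gives

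$$
A_n/n\to M,\qquad b_n/n\to\mathbb E[g_1y_1]. \tag{7}
$$

Since $M$ is invertible, $w_n=(A_n/n)^{-1}(b_n/n)\to w^*$, and so $\hat w_t\to w^*$. ∎

### B.3 Proof of Corollary 3.2

The forecast error is another linear form in $X_t$:

$$
y_t-f_t^\top\hat w_t=\big(-d_t^\top\hat w_t,\ 1,\ -\hat w_t^\top\big)X_t. \tag{8}
$$

Its coefficients converge to $(0,1,-w^{*\top})$, so by Lemma 3.1 its average square converges to $\mathcal L(w^*)$. Comparing $w^*$ with the $k$-th unit vector gives the last claim. ∎

## C Optimality without the rank condition

This appendix proves Proposition 3.3. Let $\Pi$ be the orthogonal projection onto the range of $M$. Since $\mathbb E\|(I-\Pi)g_t\|^2=\operatorname{tr}((I-\Pi)M)=0$, we have $g_t=\Pi g_t$ a.s. Hence $\mathbb E[g_1y_1]$ lies in the range of $M$. Choose $w^*$ with $Mw^*=\mathbb E[g_1y_1]$, so that $w^*$ minimizes $\mathcal L$, and put $e_n=w_n-w^*$.

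*Step 1: a rough bound.* Neither the closed form nor (7) used the rank condition. They give $A_ne_n=b_n-A_nw^*=o(n)$. Since $A_n\succeq P_0^{-1}$, the inverses $A_n^{-1}$ are bounded, and so $e_n=o(n)$.

*Step 2: the projected weights converge.* Let $M_n=n^{-1}\sum_{t=1}^ng_tg_t^\top$. The ergodic theorem gives $M_n\to M$, and taking traces shows that $\|g_n\|=O(\sqrt n)$. Since $d_t\to0$ e.a.s., the matrices

$$
A_n-nM_n=P_0^{-1}+\sum_{t=1}^n\big(g_td_t^\top+d_tg_t^\top+d_td_t^\top\big)
$$

are bounded in $n$. By Step 1, $nM_ne_n=A_ne_n-(A_n-nM_n)e_n=o(n)$. Using $M_n\Pi=M_n$, we obtain

$$
(M_n+I-\Pi)\,\Pi e_n=M_ne_n\to0 .
$$

The matrix in parentheses converges to the invertible matrix $M+I-\Pi$. Hence $\Pi e_n\to0$.

*Step 3: the loss.* Because $g_t=\Pi g_t$, we may replace the last block of coefficients in (8) by $-(\Pi\hat w_t)^\top$, which converges to $-(\Pi w^*)^\top$. The first coefficient tends to zero because $\hat w_t=o(t)$ and $d_t\to0$ e.a.s. By Lemma 3.1, the average squared error converges to $\mathcal L(\Pi w^*)=\mathcal L(w^*)$. ∎
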